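# Consistent Histograms with a Fixed Number of Observations per Cell

Claude

*Autonomous unpublished manuscript*

**Abstract**

Histogram density estimates based on statistically equivalent blocks are known to be consistent when the number $k$ of observations per cell tends to infinity at a sublinear rate. On the line this growth is necessary. We ask whether it is necessary in $\mathbb R^d$, for partitions made by recursive cuts perpendicular to the coordinate axes.

We find a threshold at $d\asymp\sqrt k$. If $d\ge C\sqrt k$, there is a scheme with fixed block size $k$ whose histogram is strongly $L_1$-consistent for every density. In particular, one observation per cell suffices in every dimension above an absolute constant. If $d\le c\sqrt k$, no such scheme is consistent for any density.

The main step is an exact partition theorem. If $d\ge C\sqrt k$, then for every $m$, with probability at least $1/2$, a cube containing $mk$ uniform points can be cut recursively into $m$ boxes of equal volume with $k$ points in each.

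*Key Words:* Statistically equivalent blocks, histogram density estimation, tree partitions, equitable partitions, dependent percolation.

## 1 Introduction

When every cell of a histogram contains the same number $k$ of observations, all the information in the estimate is carried by the volumes of the cells. In the classical construction of Tukey (1947) the cuts pass through order statistics, and the cell probabilities have a Dirichlet distribution. Their relative fluctuations are of order $k^{-1/2}$, so consistency requires that $k$ grow with the sample size $n$.

For the univariate $k$-spacing estimate, Abou-Jaoude (1976) proved that $k\to\infty$ and $k/n\to0$ are necessary for universal $L_1$-consistency. Lugosi and Nobel (1996) proved that they are sufficient, and obtained consistency of the multivariate classifier based on the partition of Gessaman (1970) under the same conditions. Their general theorems, like the earlier results of Zhao, Krishnaiah, and Chen (1990), rely on a sublinear number of cells. Recent analyses of partitioning estimates, such as Bettinger, Portier, and Saumard (2026), also control the stochastic error through a growing number of points per cell.

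As Lugosi and Nobel note, $k$-spacings have more than one multivariate analogue. In fact a coordinate and a rank may be chosen at every cut, which gives exponentially many partitions. Can this freedom replace the growth of $k$?

We show that it can, and we determine the required dimension up to an absolute constant: it is of order $\sqrt k$. Thus in a fixed high dimension, consistency is possible for small fixed blocks, impossible for large fixed blocks, and possible again for growing blocks. The consistent estimates have about $n/k$ cells, yet they satisfy the usual error bound for a cubic histogram up to a constant factor. We know of no earlier universally consistent rectangular histogram with a bounded block size.

The restriction on the cuts is essential. With arbitrary hyperplanes, the ham sandwich theorem balances points and volume simultaneously; see Bespamyatnikh, Kirkpatrick, and Snoeyink (2000) for equitable convex partitions. Holroyd and Martin (2015) enclose planar Poisson points in connected cells of equal area, but the cells are not boxes. The transport scheme of Ajtai, Komlós, and Tusnády (1984), used for Poisson allocations by Markó and Timár (2016), produces boxes of the correct volumes, but a box need not contain the points assigned to it.

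The closest result in spirit is due to Angel, Holroyd, Kozma, Wästlund, and Winkler (2014). They show that the square can be tiled by dyadic rectangles of a given area when each rectangle is available independently with probability near one. In our problem availability is dependent, the possible cuts are themselves random, and obstructions occur at every scale. We organize the obstructions into a hierarchy of sparse clusters, a device borrowed from the theory of reliable computation (cf. Gács (2001)).

Section 2 contains definitions and an outline. Section 3 bounds the probability of obstructions, and Section 4 shows how to cut around them. The partition theorem is proved in Section 5. The results on density estimation appear in Section 6.

## 2 Tree Partitions and Fair Boxes

A *box* is a product of half-open intervals, possibly unbounded. Its volume is denoted by $|B|$. A *cut* divides a box by a hyperplane $x_i=a$, and a *tree partition* is the result of finitely many successive cuts. The number of sample points in a set $A$ is $N(A)$.

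A sequence of data-dependent partitions $\pi_n$ has *block size $k$* if, with probability one,
$$\sum_{A\in\pi_n}|N(A)-k|=o(n).\tag{1}$$
As in Gessaman's scheme, a negligible set of exceptional cells is permitted. Given $mk$ points in a bounded box, a tree partition of the box is *equitable* if it has $m$ cells of equal volume, each containing exactly $k$ points.

Equitable partitions will be constructed in a Poisson model. Let $g$ be a large integer and $D=7000g$. The first $D$ coordinates are divided into 500 *groups*, and each group into 14 *classes* of $g$ coordinates. The other $d-D$ coordinates of a point form its *mark*.

Unless stated otherwise, boxes in Sections 3–5 are bounded boxes in $\mathbb R^D$. The points are those of a unit-rate Poisson process with independent uniform marks in $[0,1)^{d-D}$, together with at most one nonrandom marked point, called the *extra point*. All bounds are uniform over the extra point. Put $W(A)=N(A)-|A|$.

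Cutting $B$ in coordinate $i$ at relative position $t$ produces boxes $B^-_{i,t}$ and $B^+_{i,t}$ of volumes $t|B|$ and $(1-t)|B|$. A box is *fair* if $N(B)=|B|$ and this number is a multiple of $k$. A cut is *fair* if $1/3\le t\le2/3$ and both parts are fair.

Our task is to continue making fair cuts until all boxes have volume $k$. At each scale some boxes have no fair cut, and they must be avoided well in advance. The classes provide the directions needed to steer around them. The groups provide nearly independent attempts to reach small boxes, which are then divided using the marks.

Throughout, $c$ and $C$ denote positive constants that may change from line to line and do not depend on $D$ or $k$. We choose $g$ large, then a constant $V_1$, then a constant $a_0$, and we put
$$V_0=(2k)^{a_0}.$$
None of $g,V_1,a_0$ depends on $k$. Inequalities that hold once they are large enough are used without comment. Where necessary, probabilities are outer probabilities.

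We use standard facts about Gaussian and empirical processes indexed by boxes, which form a Vapnik–Chervonenkis class of dimension $2D$ (van der Vaart and Wellner (1996)). We also use the following two results.

**Lemma A** (Finner (1992)) *Let events $F_1,\dots,F_r$ be determined by a family of independent random elements, each of which is involved in at most two of the events. Then $\mathbb P(\bigcap F_i)\le\prod\mathbb P(F_i)^{1/2}$.*

**Lemma B** (Reynaud-Bouret (2003)) *Let $W$ be a centered unit-rate Poisson measure on a bounded set. Let $Z=\sup_F|\int F\,dW|$, where $F$ ranges over a countable family with $|F|\le b$ and $\int F^2\le v$. Then for $x>0$,*
$$\mathbb P\{Z\ge C(\mathbb EZ+\sqrt{vx}+bx)\}\le e^{-x}.$$

## 3 An Exponential Inequality for Traps

Let $\tau=D^{-3}$ and $\delta=D^{-20}$, and let $\|\cdot\|$ be the supremum norm. The *bridges* of a box $B$ are the functions
$$\beta_i^B(t)=|B|^{-1/2}\big(W(B^-_{i,t})-tW(B)\big),\qquad 0\le t\le1.$$
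A function *oscillates at level $\tau$* if there are $2D^2$ increasing points in $[1/3,2/3]$ at which it is alternately above $\tau$ and below $-\tau$, starting above. With a constant $p>0$ to be fixed in Lemma 1, we make the following definitions.

- Coordinate $i$ is *open* in $B$ if $\beta_i^B$ oscillates at level $\tau$.
- $B$ is *regular* if $\sum_i\|\beta_i^B\|\le50D$ and each class has at least $pg$ open coordinates. It is *strictly regular* if this holds with $49D$ and $2\tau$ in place of $50D$ and $\tau$.
- Coordinate $i$ is *safe* in $B$ if $B^-_{i,t}$ and $B^+_{i,t}$ are regular for all $t\in[1/3,2/3]$.
- $B$ is a *trap* if it is regular and has at least $pg$ unsafe coordinates.

A regular box that is not a trap has, in every class, a coordinate that is both open and safe.

These definitions apply to any function of boxes in place of $W$. Let $I=[0,1)^D$. Let $\mathcal E$ be the set of bounded functions on the sub-boxes of $I$ for which some box of volume at least $1-\delta$ is a trap.

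**Lemma 1** *There is an absolute constant $p>0$ such that, for Gaussian white noise $\xi$ on $I$, the box $I$ is strictly regular with probability at least $1-e^{-cD}$, and*
$$\mathbb P\Big\{\inf_{w\in\mathcal E}\|\xi-w\|\le\tau^2\Big\}\le e^{-cD^2}.$$

**Proof:** *Step 1.* Let $X=\varphi+\theta b$, where $b$ is a standard Brownian bridge, $1/2\le\theta\le1$, and $\varphi$ is nonrandom with $\|\varphi\|\le10^6$. Consider consecutive points $a_l=1/3+l\tau^2$ of $[1/3,2/3]$. Choose signs $e_l$ with $e_l(\varphi(a_{l+1})-\varphi(a_l))\le0$, and let
$$E_l=\{2\tau<e_lX(a_l)<3\tau,\ \ e_l\theta(b(a_{l+1})-b(a_l))<-5\tau\}.$$
On $E_l$ the function $X$ crosses $[-2\tau,2\tau]$ between $a_l$ and $a_{l+1}$. The Gaussian densities give
$$\mathbb P(E_l)\ge c\tau,\qquad \mathbb P(E_l\cap E_{l'})\le C\tau(1+|l-l'|)^{-1/2}.$$
The number of events that occur therefore has mean at least $c/\tau=cD^3$ and second moment at most $C/\tau^2$. By the Paley–Zygmund inequality, $X$ oscillates at level $2\tau$ with probability at least an absolute constant, which we call $4p$.

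The bridges $\beta_j=\beta_j^I$ of $\xi$ are independent standard Brownian bridges. Since $\|b\|$ is subgaussian with mean less than one, the first assertion follows from Chernoff bounds.

*Step 2.* Put $h_t(x)=\mathbf 1\{x<t\}-t$. For $i\ne j$ let
$$\gamma_{ij}(t,a)=\int h_t(x_i)h_a(x_j)\,\xi(dx).$$
By orthogonality the processes $\beta_j$ and $\gamma_{ij}$, $i<j$, are all independent. If $B=I^\pm_{i,t}$ has volume $v\in[1/3,2/3]$, then $\|\beta_i^B\|\le4\|\beta_i\|$ and
$$\beta_j^B=\sqrt v\,\beta_j\pm\sqrt{1-v}\,b_{ij}\qquad(j\ne i),$$
where the $b_{ij}=\gamma_{ij}(t,\cdot)/\sqrt{t(1-t)}$ are independent standard bridges.

Condition on $(\beta_j)$, and suppose that $\sum_j\|\beta_j\|\le51D$ and $\|\beta_i\|\le D$. Except with probability $e^{-cD}$,
$$\sum_j\|\beta_j^B\|\le\sqrt{2/3}\cdot51D+4D+2D\le49D.$$
Each class has at least $g/2$ indices $j\ne i$ with $\|\beta_j\|\le10^6$, and Step 1 applies to these independently. Hence $B$ is strictly regular except with probability $e^{-cD}$.

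Fix a minimal $\delta$-net of $[1/3,2/3]$. Let $F_i$ be the event that some $I^\pm_{i,t}$, with $t$ in the net, is not strictly regular. Its conditional probability is at most $e^{-cD}$, and it depends only on $(\gamma_{ij})_{j\ne i}$. At most 51 indices have $\|\beta_i\|>D$. By Lemma A,
$$\mathbb P\Big\{\sum_j\|\beta_j\|\le51D\text{ and at least }pg\text{ of the }F_i\text{ occur}\Big\}\le2^De^{-cD(pg-51)}\le e^{-cD^2}.\tag{2}$$

*Step 3.* Let $\Omega$ be the event that $\|\xi\|\le D^2$, and that $|\xi(A)-\xi(A')|\le\tau^2$ whenever corresponding endpoints of the boxes $A,A'$ differ by at most $2\delta$. These increments have variance at most $4D\delta$. Dudley's bound shows that their expected supremum is at most $CD\sqrt{\delta\log D}$. Gaussian concentration then gives $\mathbb P(\Omega^c)\le e^{-D^2}$.

Suppose that $\Omega$ occurs, $\|w-\xi\|\le\tau^2$, $|B|\ge1-\delta$, and $t,t'\in[1/3,2/3]$ differ by at most $\delta$. The bridges of $w$ in $B$ and $B^\pm_{i,t}$ differ from those of $\xi$ in $I$ and $I^\pm_{i,t'}$ by at most $C(\tau^2+\delta D^2)\le\tau$. Thus if $B$ is a trap for $w$, the event in (2) occurs. □

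We need a joint bound for many traps. Let $B\vee B'$ be the smallest box containing $B$ and $B'$, and define
$$\rho(B,B')=\log\frac{|B\vee B'|^2}{|B|\,|B'|}.$$
Checking one coordinate at a time shows that $\rho$ is a metric, that $\rho(B,B')=\log(|B|/|B'|)$ when $B'\subseteq B$, and that
$$|B\cap B'|\le e^{-\rho(B,B')/2}\sqrt{|B|\,|B'|}.\tag{3}$$
Call a box $R$ *spoiled* if it contains a trap of volume at least $(1-\delta)|R|$.

**Lemma 2** *Let $R_1,\dots,R_t$ have volumes at least $\max(V_1,t^4)$, and suppose that $\sum_{b\ne a}e^{-\rho(R_a,R_b)/2}\le\delta$ for every $a$. Then they are all spoiled with probability at most $e^{-cD^2t}$.*

**Proof:** In this proof $W$ omits the extra point. Order the boxes by increasing volume and put $O_a=R_a\cap\bigcup_{b<a}R_b$. By (3), $|O_a|\le\delta|R_a|$. Let
$$S_a=|R_a|^{-1/2}\sup_{A\text{ a box}}|W(A\cap O_a)|.$$
The maximal inequality for Vapnik–Chervonenkis classes gives $\mathbb ES_a\le C\sqrt{D\delta}$.

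Identify $R_a$ with $I$ by rescaling coordinates. Let $G_a$ be the event that $|R_a|^{-1/2}W(\cdot\setminus O_a)$ is within $\tau^2/2$ of $\mathcal E$. These events concern disjoint regions, so they are independent. Also $G_a$ is independent of $S_a$, and $\mathbb P\{S_a\le\tau^2/2\}\ge1/2$. When both events occur, $|R_a|^{-1/2}W$ is within $\tau^2$ of $\mathcal E$. Donsker's theorem and Lemma 1 therefore give $\mathbb P(G_a)\le4e^{-cD^2}$.

The extra point changes the normalized measure by at most $V_1^{-1/2}\le\tau^2/4$. So if $R_a$ is spoiled, either $G_a$ occurs or $S_a>\tau^2/4$. At least $t/2$ of the $G_a$ occur with probability at most $2^t(4e^{-cD^2})^{t/2}$. It remains to bound the probability that $Z=\sum_aS_a\ge t\tau^2/8$.

The variable $Z$ is the supremum of $|\int F\,dW|$ over the functions
$$F=\sum_a\pm|R_a|^{-1/2}\mathbf 1_{A_a\cap O_a},$$
where the boxes $A_a$ have rational corners. The volume assumption gives $|F|\le V_1^{-1/4}$, and (3) gives $\int F^2\le2\delta t$. By Lemma B with $x=D^2t$,
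$$Z\le Ct\big(D\sqrt\delta+D^2V_1^{-1/4}\big)<t\tau^2/8$$
except with probability $e^{-D^2t}$. □

Let $L_0=\lceil\sqrt D\rceil$ and $L_{j+1}=L_j^2$. A *0-cluster* consists of one trap. A *$(j+1)$-cluster* is a set of traps of $\rho$-diameter at most $L_{j+1}$ that is the union of $L_j^3$ $j$-clusters at mutual distances at least $L_j$. A $j$-cluster has $t_j=(L_j/L_0)^3$ members.

Let $\mathcal R$ be the family of boxes whose sides have the form $[a2^{-l},b2^{-l})$, with $a,b,l$ integers and $0<b-a\le D^{22}$. Every box $B$ lies in some $R\in\mathcal R$ with $|B|\ge(1-\delta)|R|$. Fix one such $R$ and call it the *frame* of $B$.

An interval of length $\ell$ within $\rho$-distance $u$ of a unit interval has $e^{-u}\le\ell\le e^u$, and the two intervals span a length of at most $\sqrt{\ell e^u}$. Summing over dyadic ranges of $\ell$ shows that at most $D^Ce^u$ of the allowed sides lie within distance $u$ of a given interval. Hence $\sum_{R\in\mathcal R}e^{-2\rho(B,R)}\le D^{CD}$ for every $B$, and
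$$\#\{R\in\mathcal R:\rho(B,R)\le L\}\le D^{CD}e^{2L}.\tag{4}$$

**Lemma 3** *Fix a box $R$, a number $L\ge0$, and $j\ge0$. The probability that some $j$-cluster has a member within distance $L$ of $R$, and has all its members of volume at least $\max(V_1,t_j^4)$, is at most $\exp(2L-cD^2t_j)$.*

**Proof:** For each member $B$ of a cluster, the sum of $e^{-\rho(B,B')/2}$ over the other members is at most
$$\sum_i t_{i+1}e^{-L_i/2}\le\delta/2.$$
Passing to frames changes distances by at most one. The frames are spoiled, and Lemma 2 applies to them.

Let $n_j$ be the largest number of possible sets of frames of $j$-clusters that contain one prescribed frame. Then $n_0=1$, and (4) gives
$$n_{j+1}\le\big(D^{CD}e^{2L_{j+1}}n_j\big)^{L_j^3}.$$
Consequently
$$\frac{\log n_j}{t_j}\le\sum_{i<j}\frac{CD\log D+2L_i^2}{t_i}\le CD\log D.$$
A union bound gives $D^{CD}e^{2L}n_je^{-cD^2t_j}$, which has the required form. □

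## 4 Construction of Fair Cuts

### 4.1 Exact cuts

A fair cut requires an exact zero of a bridge at a volume divisible by $k$. We show that oscillation produces such a zero, simultaneously in all large boxes.

**Lemma 4** *Let $R$ have volume $V\ge V_0$. With probability at least $1-V^{-41}$, every fair box $B\subseteq R$ with $|B|\ge V^{1/10}$ has a fair cut in each of its open coordinates.*

**Proof:** Put $T=10D$ and $h=V^{1/25}$. Let $S$ be a centered unit-rate Poisson process on $[0,\infty)$. From a fixed starting time, define its successive downcrossings of $[-h,h]$ by the usual stopping times. Call a downcrossing *complete* if, during it, $S$ takes every integer value in $[-T,T]$ at a time divisible by $k$.

Fix an integer $y\in[-T,T]$. Since $S$ decreases continuously, each downcrossing visits $y$, necessarily at an integer time. After such a visit, the probability that $S=y$ at the first multiple of $k$ at or after that time is at least $1/(e\sqrt k)$. In the meantime $S$ stays at or above $y-k$. If this trial fails, optional stopping shows that $S$ reaches $-h$ before revisiting $y$ with probability at most $(k+1)/(h-T)$. Given the past, a downcrossing is therefore incomplete with probability at most
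$$(2T+1)\,e\sqrt k\,\frac{k+1}{h-T}\le V^{-1/50}.$$
It follows that more than $2T$ of the first $D^2$ downcrossings are complete, except with probability
$$2^{D^2}V^{-(D^2-2T)/50}\le V^{-10D}.$$

Divide each side of $R$ into $\lceil V^4\rceil$ equal parts. There are at most $V^{9D}$ boxes $G$ with corners in this grid. Fix $G$ and a coordinate. Let $G_x$ be the initial part of $G$ in that coordinate having volume $x$. Let $S(x)$ be the number of Poisson points in $G_x$ minus $x$, continued independently beyond $|G|$. Start its downcrossings at time $\lfloor|G|\rfloor/3$.

Put $\eta=2DV^{-3}$. Let $Z$ be the union of the outer layer of grid cells of $G$ and the slices $G_{x+\eta}\setminus G_x$, $x\in k\mathbb Z$. Since $|Z|\le1/V$, it contains $T$ or more Poisson points with probability at most $V^{-10D}$. Outside an event of probability $2DV^{-D}$, for every grid box and coordinate, $Z$ has fewer than $T$ Poisson points and more than $2T$ of the first $D^2$ downcrossings are complete.

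Now take a fair $B$ and an open coordinate. Let $G$ be the smallest grid box containing $B$, and define $B_x$ as for $G$. Then $|B|=\lfloor|G|\rfloor$, and $B_x=B\cap G_{x'}$ for some $x'\in[x,x+\eta]$. Hence $|W(B_x)-S(x')|\le T+1$. Since $\tau|B|^{1/2}\ge h+T+1$, the first $D^2$ downcrossings end by time $2|B|/3+\eta$.

For $x\in k\mathbb Z$, the sets $B_x$ and $G_x$ differ only within $Z$. Along these times $S(x)-W(B_x)$ is an integer in $[-T,T]$. It changes at most $2T$ times, because each point of $Z$, and the extra point, causes at most two changes. It is thus constant during some complete downcrossing. At some multiple $x$ of $k$ in that downcrossing $W(B_x)=0$. As $|B|$ is an integer, $|B|/3\le x\le2|B|/3$, and the cut is fair. □

### 4.2 Avoiding traps

Let $\mathcal N(B,L)$ be the family of sub-boxes of $B$ with volume at least $e^{-L}|B|$. Its diameter is at most $2L$. Call $B$ *$j$-good* if it is fair and regular and, for each $i<j$, the family $\mathcal N(B,L_i^{3/2})$ contains no $i$-cluster.

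Fix a group. For $B'\subseteq B$ define $\sigma(B,B')\in\mathbb R^{14}$ as follows. Its $u$-th component is the sum, over the coordinates of class $u$, of the logarithm of the side length of $B$ divided by that of $B'$. Note that
$$\|\sigma(B,B')-\sigma(B,B'')\|_1\le\rho(B',B'').$$
If $B'$ is obtained by cuts in the fixed group, then $\|\sigma(B,B')\|_1=\rho(B,B')$. Put $\epsilon_j=2\sum_{i<j}L_i^{-1/4}$, so that $\epsilon_j<1/100$.

The next lemma is deterministic.

**Lemma 5** *Suppose that $B$ is $j$-good, that $\mathcal N(B,L_j/2)$ contains no $j$-cluster, and that every fair box in $\mathcal N(B,L_j)$ has a fair cut in each open coordinate. For every class $u$ of the group, $B$ can be divided by fair cuts in that group into two or more $j$-good boxes $B'$ such that*
$$\rho(B,B')\le L_j,\qquad \sigma_v(B,B')\le\epsilon_j\,\rho(B,B')\quad(v\ne u).$$

**Proof:** If $j=0$, then $B$ is not a trap, and one cut in an open, safe coordinate of class $u$ suffices.

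Assume the lemma for $j$, let $B$ satisfy the hypotheses for $j+1$, and write $L=L_j$. Choose a maximal family of $j$-clusters in $\mathcal N=\mathcal N(B,L^2/2)$ at mutual distances at least $L$. It has fewer than $L^3$ members, since $\mathcal N$ contains no $(j+1)$-cluster. Pick one box $A$ from each, and let $\mathcal Z$ be the set of the vectors $\sigma(B,A)$. Every member of every $j$-cluster in $\mathcal N$ is within distance $3L$ of a picked box.

Choose the 13 numbers $\theta_v$, $v\ne u$, independently and uniformly from $[\epsilon_j,\epsilon_j+L^{-1/4}]$. Define $\theta_u$ by $\sum_v\theta_v=1$, so that $\theta_u\ge\epsilon_j$ as well. Because $L^3(256L^{-1/4})^{13}<1$, some choice satisfies
$$\big\|\theta-z/\|z\|_1\big\|_1>128L^{-1/2}\quad\text{for all nonzero }z\in\mathcal Z.$$
For this choice the triangle inequality gives
$$\|z-T\theta\|_1>64L^{-1/2}T\qquad(z\in\mathcal Z,\ T>0).\tag{5}$$

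For a piece $B'$ write $T=\rho(B,B')$ and $y=\sigma(B,B')-T\theta$. The components of $y$ sum to zero. Starting with $B$, divide every piece with $T<L^2/4$ by the induction hypothesis, using a class $v$ for which $y_v\le0$. In each new piece $y_v\le L$, and no other component has increased. Thus all components remain at most $L$, and $\|y\|_1\le28L$.

To justify each step we must check that $\mathcal N(B',L/2)$ contains no $j$-cluster. If $T\le L^{3/2}/2$, this holds because $B$ is $(j+1)$-good. For larger $T$, such a cluster would give $z\in\mathcal Z$ with $\|z-T\theta\|_1\le32L$, contrary to (5). The other hypotheses are inherited.

The process terminates, since a fair cut increases $T$ by at least $\log(3/2)$. The final pieces have $L^2/4\le T\le L^2/4+L$. A $j$-cluster in $\mathcal N(B',L^{3/2})\subseteq\mathcal N$ would give $\|z-T\theta\|_1\le2L^{3/2}$ for some $z\in\mathcal Z$, again contrary to (5). So the final pieces are $(j+1)$-good. Finally, for $v\ne u$,
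$$\sigma_v(B,B')\le\theta_vT+L\le\epsilon_{j+1}T.\qquad\square$$

### 4.3 Small samples

The next lemma will be applied to the marks. It is the only step in which the number of coordinates depends on $k$.

**Lemma 6** *For every $a\ge1$ there is a constant $C_a$ with the following property. Let $d'\ge C_a\sqrt k$ and $m\le(2k)^a$. Take $mk$ points in a $d'$-dimensional cube, at most one nonrandom and the rest independent and uniform. Then an equitable partition exists with probability at least $1-(2\min(m,k))^{-a}$.*

**Proof:** Give the cube volume $mk$. A fair box with $qk$ points has *size* $q$. It has *level* $l\ge1$ if $(3/2)^{l-1}<q\le(3/2)^l$, and level zero if $q=1$. A fair cut lowers the level by one, two, or three.

Let $K$ be a large constant depending on $a$, and put $r_l=\min((3/2)^l,k^{1/10})$. To each positive level up to that of the cube assign two *pools* of $\lceil K\sqrt k\,r_l^{-1/4}\rceil$ coordinates, all pools being disjoint. This uses at most $CKa\sqrt k$ coordinates. A box will be cut only in a pool of its own level. Thus boxes of level $l$ are determined by higher pools, and their random points are still independent and uniform in the pools of levels at most $l$.

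*One box.* Consider a box of size $q\ge2$ and one unused coordinate. For each integer $i\in[q/3,2q/3]$, let $E_i$ be the event that the cut at $i/q$ is fair. Stirling's formula gives
$$\mathbb P(E_i)\asymp(qk)^{-1/2},\qquad \mathbb P(E_i\cap E_{i'})\le C(qk)^{-1/2}(|i-i'|k)^{-1/2}\quad(i\ne i').$$
By the second moment method,
$$\mathbb P\Big(\bigcup_iE_i\Big)\ge c\min\big(1,\sqrt{q/k}\big).\tag{6}$$
A pool of level $l$ therefore offers no fair cut with probability at most $\exp(-cKr_l^{1/4})$. For $k$ in any bounded range, a union bound proves the lemma once $K$ is large enough. We may thus fix $K$ and assume that $k$ is large.

*The case $2\le m\le k^{1/10}$.* Suppose that no equitable partition exists, and build a binary tree of boxes as follows. A box is a leaf if one of its two pools offers no fair cut. Otherwise take the first fair cut in each pool, and from each cut retain a part that has no equitable partition. All boxes in the tree have size at least two. There are at most $2m^2$ leaves, since the depth is at most the level of the cube.

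The cube has only $e^{O(\log^2k)}$ sub-boxes that could arise in such a tree. Except with probability $e^{-ck}$, each of them has at least $k/2$ points in both of its outer thirds, in every pooled coordinate. If $B$ and $B'$ are distinct leaves, then $B'$ was cut in a pool in which $B$ was never cut, so $B\setminus B'$ contains an outer third of $B$. We may therefore restrict attention to trees in which
$$N(B\setminus B')\ge k/2\quad\text{for distinct leaves }B,B'.\tag{7}$$

The *pattern* of a tree records its shape, the level and side of each box, and a failed pool at each leaf. Fix a pattern and reveal the pools in decreasing order of level. Suppose that $t$ leaves are assigned to a given pool of level $l$. These boxes, and whether they satisfy (7) among themselves, are known before the pool is revealed.

By (7), two of these boxes both have a fair cut in a given coordinate with probability at most $Cm^2/k$. Since $tm^2/k\le2k^{-3/5}$, Bonferroni's inequality and (6) show that at least one has such a cut with probability at least $ct\sqrt{(3/2)^l/k}$. The coordinates of the pool are independent. Hence the probability of the pattern, together with (7), is at most the product over its leaves of $\exp(-cK(3/2)^{l/4})$.

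Let $Q_l$ be the sum of these products over patterns with root level $l$, and set $Q_l=0$ for $l\le0$. Then
$$Q_l\le2\exp\big(-cK(3/2)^{l/4}\big)+\Big(6\max_{l-3\le l'<l}Q_{l'}\Big)^2.$$
Since $2(2/3)^{3/4}>1$, induction gives $Q_l\le\frac1{72}\exp(-b(3/2)^{l/4})$, where $b$ can be made arbitrarily large by the choice of $K$. The failure probability is thus at most
$$\exp(-bm^{1/4})+e^{-ck}\le(2m)^{-a}.$$

*The case $m>k^{1/10}$.* Make fair cuts until all sizes lie in $(k^{1/10}/3,k^{1/10}]$. Apply the preceding argument to each piece, conditionally on the higher pools. The total failure probability is at most $Cm\exp(-ck^{1/40})\le(2k)^{-a}$. □

## 5 Equitable Partitions

Call $B$ *good* if it is fair and regular and $\mathcal N(B,L_i^{3/2})$ contains no $i$-cluster whenever $L_i^2\le\log|B|$. All boxes involved in this condition have volume at least $|B|^{1/2}$. A fair box $B$ is *solvable* if $B\times[0,1)^{d-D}$ has an equitable partition.

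Say that a box $R$ *fails* if it contains a good, unsolvable box of volume at least $|R|/2$. This event depends only on the marked points in $R$.

**Proposition 1** *There is an absolute constant $C_0$ such that, if $d\ge C_0\sqrt k$, every box $R$ of volume $V\ge V_0$ fails with probability at most $V^{-40}$.*

**Proof:** Suppose first that $V\le V_0^{10}$, and condition on the positions of the points. Except with probability $e^{-cV}$ there are at most $2V$ of them in $R$. Boxes then select at most $V^{3D}$ different subsets. Apply Lemma 6, with $a=10a_0(3D+41)$, to the marks of each subset selected by a fair box of volume at least $V/2$. Such a subset has $mk$ points with $k\le m\le(2k)^a$. The failure probability is at most $V^{-41}+e^{-cV}$, provided that $C_0\ge D+C_a$.

Now let $V>V_0^{10}$. Assume the result for volumes in $[V_0,V^{1/6}]$, for every choice of the extra point. We may suppose that the extra point, if present, lies in $R$.

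*Reduction to smaller boxes.* For a group $s$, an *$s$-candidate* is a box $R\cap R'$ with the following properties:

(a) $R'\in\mathcal R$ and $\rho(R,R')\le\log V$;

(b) its volume is at least $V^{1/10}$;

(c) its projection on the coordinates of group $s$ occupies at most a fraction $V^{-5/6}$ of the projection of $R$.

By (4) there are at most $V^3$ candidates for each group. Each has volume at most $V^{1/6}$. Candidates for different groups intersect in volume at most $V^{-2/3}$.

Let $j$ be the largest index with $L_j\le(\log V)/20$. Then
$$L_0^{-3}\big((\log V)/20\big)^{3/2}\le t_j\le(\log V)^3.$$
By Lemmas 3 and 4, outside an event of probability $2V^{-41}$, the conclusion of Lemma 4 holds and there is no $j$-cluster among the sub-boxes of $R$ of volume at least $V^{1/20}$. Assume this, and let $B$ witness the failure of $R$. It is $j$-good.

Fix a group $s$. Apply Lemma 5 repeatedly in that group until all pieces have volume at most $V^{3/20}$. The pieces have volume at least $V^{1/10}$. They are good, because they are $j$-good and every higher cluster contains a $j$-cluster. At least one is unsolvable.

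Intersect the frame of this piece with $R$. The resulting box $R_s$ fails. Only group $s$ was cut, so the projection of $R_s$ on that group has relative volume at most $4V^{-17/20}$. Thus *for each of the 500 groups there is a failing candidate $R_s$.*

Select these candidates one at a time. Call a point *used* if it is the extra point or lies in a previously selected candidate. A new candidate may be selected if it contains at most one used point. Stop when 42 have been selected or no further selection is possible.

*Case 1: 42 candidates are selected.* There are at most $(500V^3)^{42}$ possible sequences. Fix one, and reveal its boxes in order.

The previously revealed part of the next box has volume at most $42V^{-2/3}$. Suppose that this box contains at most one used point. Its configuration is then a Poisson process conditioned to vanish on the revealed part, plus at most one fixed point. The conditioning event has probability at least $1/2$. By induction the box fails with conditional probability at most $2(V^{1/10})^{-40}=2V^{-4}$. This case therefore has probability at most $(1000/V)^{42}\le V^{-41}$.

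*Case 2: at most 41 candidates are selected.* Fix the selected sequence. Enlarge each of its boxes to the full sides of $R$ in all coordinates outside its own group, and let $U$ be the union. Then $|U|\le41V^{1/6}$. Except with probability $e^{-cV^{1/6}}$, there are at most $100V^{1/6}$ Poisson points in $U$. Given their number, their coordinates in the unselected groups are independent and uniform.

For each of the at least 459 unselected groups $s$, some two of these points and the extra point lie in a common $s$-candidate. After rescaling $R$ to a unit cube, such a pair satisfies
$$\prod_{i\in\text{group }s}|x_i-x_i'|\le V^{-5/6}.$$
Since $\mathbb E|x_i-x_i'|^{-9/10}\le20$, a given pair does so with probability at most $20^DV^{-3/4}$. Some pair does so with probability at most $V^{-2/5}$, independently over the unselected groups. This case has probability at most
$$42(500V^3)^{41}\Big(V^{-(2/5)459}+e^{-cV^{1/6}}\Big)\le V^{-41}.$$

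The total is at most $4V^{-41}\le V^{-40}$. □

**Theorem 1** *Let $P(d,k,m)$ be the probability that $mk$ independent uniform points in a $d$-dimensional box admit an equitable tree partition. There is an absolute constant $C_0$ such that, for all positive integers $d,k,m$,*

(a) *$P(d,k,m)\ge1/2$ if $d\ge C_0\sqrt k$;*

(b) *$P(d,k,m)\le e\sqrt{mk}\,\big(4d/\sqrt{2\pi k}\big)^m$.*

**Proof:** A tree partition with $m$ equal volumes is determined by the tree and the coordinates of its cuts, so there are at most $(4d)^m$ of them. Each is equitable with probability
$$\frac{(mk)!}{(k!)^m\,m^{mk}}\le e\sqrt{mk}\,(2\pi k)^{-m/2}.$$
This proves (b).

For (a), put $V=mk$. If $V\le V_0^2$, use Lemma 6. Otherwise represent the sample as the marked Poisson process in a box $R$ of volume $V$, with no extra point, conditioned on $N(R)=V$. We establish three facts under this conditioning.

First, $R$ is regular and is not a trap with probability at least $9/10$. This follows from Donsker's theorem and Lemma 1, since subtracting a multiple of volume from white noise changes no bridge.

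Second, the conclusion of Lemma 4 fails with probability at most $e\sqrt V\,V^{-41}$.

Third, consider the $2D$ boxes $R^-_{i,2/3}$ and $R^+_{i,1/3}$. In each such box $R'$, the conditional law of the points has density at most two with respect to the Poisson law. Indeed, that density is at most
$$\frac{\max_l\mathbb P\{\mathrm{Poisson}(V/3)=l\}}{\mathbb P\{\mathrm{Poisson}(V)=V\}}=\sqrt3+o(1).$$
Under the Poisson law, Lemma 3 shows that every fair, regular sub-box of $R'$ with at least half its volume is good, except with probability
$$\sum_i\exp\big(2L_i^{3/2}+2-cD^2t_i\big)\le e^{-cD^2}.$$
Here the volume condition of Lemma 3 holds because the relevant traps have volume at least $(V/3)^{1/2}$, while $t_i^4\le(\log V)^6$. By Proposition 1, all these sub-boxes, in all $2D$ boxes, are solvable except with conditional probability
$$4D\big(e^{-cD^2}+(2V/3)^{-40}\big).$$

With probability at least $1/2$ all three conclusions hold. The first two give a fair cut of $R$ into regular parts. The third shows that both parts are solvable. □

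## 6 Histogram Density Estimation

Let $X_1,X_2,\dots$ be independent with distribution $\mu$ and density $f$ on $\mathbb R^d$. Given a partition $\pi_n$ depending on the first $n$ observations, the histogram $f_n$ equals $N(A)/(n|A|)$ on each cell $A$ of finite volume and vanishes elsewhere.

### 6.1 Consistency above the threshold

Choose cubes increasing to $\mathbb R^d$. Divide the $n$-th into $J_n=o(n)$ congruent cubes $Q$, with side length tending to zero, and divide its complement into $2d$ unbounded boxes. Put $m_Q=\max(1,\lceil N(Q)/k\rceil)$. Among the finitely many tree partitions of $Q$ into $m_Q$ cells of equal volume, choose one minimizing
$$w_Q=\sum_A|N(A)-k|.$$
These choices define a tree partition $\pi_n$ of $\mathbb R^d$.

Let $\bar f_n$ equal the average of $f$ on each $Q$ and zero elsewhere. Put $b_n=\int|f-\bar f_n|$, and note that $b_n\to0$.

**Theorem 2** *Fix $k\ge1$ and $d\ge C_0\sqrt k$. For every density $f$, the partitions $\pi_n$ have block size $k$, and $\int|f_n-f|\to0$ with probability one. Moreover,*
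$$\mathbb E\int|f_n-f|\le2b_n+3\sqrt{J_n/n}+4kJ_n/n.\tag{8}$$

**Proof:** For $mk$ uniform points in a cube, let $w$ be the minimum of $\sum_A|N(A)-k|$ over tree partitions with $m$ equal volumes. Moving a point changes $w$ by at most two, so the Efron–Stein inequality gives $\operatorname{Var}w\le mk$. By Theorem 1, $\mathbb P\{w=0\}\ge1/2$. Therefore $\mathbb Ew\le\sqrt{2mk}$.

On each cube $Q$ with $\mu(Q)>0$ let $\psi_n=\mu(Q)^{-1}\int_Q|f-\bar f_n|$, and let $\psi_n=0$ elsewhere. Then $0\le\psi_n\le2$ and $\mathbb E\psi_n(X_1)\le b_n$.

Condition on the cube containing each observation. A point in $Q$ can be coupled with a uniform point so that the two differ with probability $\psi_n/2$. Adding at most $k$ further uniform points brings their number to $km_Q$. Hence the conditional mean of $\sum_Qw_Q$ is at most
$$\sum_Q\Big(\sqrt{2(N(Q)+k)}+k\Big)+\sum_{i=1}^n\psi_n(X_i)\le\sqrt{2nJ_n}+3kJ_n+\sum_{i=1}^n\psi_n(X_i).\tag{9}$$

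By the bounded differences inequality, $\sum_Qw_Q$ exceeds its conditional mean by $\epsilon n$ with probability at most $e^{-n\epsilon^2/2}$. Hoeffding's inequality controls the last sum in (9). The Borel–Cantelli lemma then gives $\sum_Qw_Q=o(n)$ almost surely. The unbounded cells contain $o(n)$ observations almost surely, so (1) holds.

Let $\hat f_n$ be the ordinary histogram on the cubes $Q$. The cells within each cube have equal volumes, so
$$\int|f_n-\hat f_n|\le\frac1n\sum_Q(w_Q+k).$$
The estimate $\hat f_n$ is strongly $L_1$-consistent, for example by Theorem 1 of Lugosi and Nobel (1996). It also satisfies $\mathbb E\int|\hat f_n-f|\le b_n+\sqrt{J_n/n}$. Together with (9), these facts give the remaining assertions. □

**Remark:** For densities on $[0,1]^d$ with a fixed Lipschitz bound, use a grid on that cube with $J_n\asymp n^{d/(d+2)}$. Then (8) gives the minimax rate $n^{-1/(d+2)}$, even for $k=1$.

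**Remark:** Majority voting on the same partitions is not consistent. Let two class labels be independent of the observations, with probabilities $2/3$ and $1/3$. A cell with $k$ points contains only minority labels with probability $3^{-k}$. The expected excess risk is therefore at least $3^{-k-1}+o(1)$. Thus a scheme with shrinking rectangular cells can be universally consistent for density estimation and inconsistent for classification.

### 6.2 Inconsistency below the threshold

Part (b) of Theorem 1 excludes exact equitable partitions of uniform samples. The next result excludes approximate ones, for every density, even if the partition is chosen with knowledge of $f$.

**Theorem 3** *Suppose that $d\le\sqrt k/4000$. For every density $f$ and every sequence of tree partitions with block size $k$,*
$$\liminf_{n\to\infty}\int|f_n-f|\ge\frac1{8000\,d\sqrt k}$$
*with probability one.*

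**Proof:** Put $\nu=n\mu$ and $s=\sqrt k/(4000d)\ge1$. Let $E_{n,m}$ be the event that some tree partition $\pi$ with $m$ cells satisfies
$$\sum_{A\in\pi}|N(A)-k|\le m,\qquad\sum_{A\in\pi}|\nu(A)-k|\le sm.\tag{10}$$
We first bound its probability for a Poisson process of intensity $\nu$.

Round $\pi$ from the root downward. Suppose that a node has rounded box $\tilde B$ and original cut $x_i=a$. Let $F(t)=\nu(\tilde B\cap\{x_i<t\})$, and let $a_j=\inf\{t:F(t)\ge j\}$, with infinite values allowed. Replace $a$ by $a_j$, where $j=\lfloor F(a)\rfloor$. Associate with the node the strip
$$\tilde B\cap\{a_j\le x_i<a_{j+1}\},$$
which has mass at most one.

Let $U$ be the union of the strips, so that $\nu(U)\le m$. Outside $U$ the original and rounded trees send each point to the same leaf. The rounded cells $\tilde A$, some possibly empty, have integer masses, and
$$\sum|\nu(\tilde A)-k|\le sm+2m\le3sm.$$
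The tree, its cut coordinates, and these integers determine both the rounded cells and $U$. There are at most
$$(4d)^m\,2^m\binom{\lfloor3sm\rfloor+m}{m}\le(32eds)^m$$
possibilities.

Fix one. The counts $Y_A=N(\tilde A\setminus U)$ and $Y=N(U)$ are independent Poisson variables. The first inequality in (10) implies that $\sum_A|Y_A-k|\le m+Y$. A Poisson variable with any mean takes the value $j$ with probability at most $(j+1)^{-1/2}$. Hence
$$\mathbb E\,2^{-|Y_A-k|}\le\sum_{j\ge0}2^{-|j-k|}(j+1)^{-1/2}\le4/\sqrt k.$$
Also $\mathbb E2^Y\le e^m$. By Markov's inequality, this possibility contributes at most $(8e/\sqrt k)^m$. The Poisson probability of $E_{n,m}$ is therefore at most
$$(256e^2ds/\sqrt k)^m\le2^{-m}.$$

Conditioning on a total of $n$ points costs a factor of at most $e\sqrt n$. By the Borel–Cantelli lemma, almost surely, for all large $n$ none of the events $E_{n,m}$ with $m\ge n/(2k)$ occurs.

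Under (1) the number of cells is $m=(1+o(1))n/k$, and the first inequality in (10) eventually holds. The second must then fail. Writing $\mu_n$ for the empirical distribution and using (1) again,
$$\liminf_{n\to\infty}\sum_{A\in\pi_n}|\mu(A)-\mu_n(A)|\ge s/k.$$
Finally, $\int_Af_n\le\mu_n(A)$ for every cell, so
$$\sum_{A\in\pi_n}|\mu(A)-\mu_n(A)|=2\sum_{A\in\pi_n}\big(\mu(A)-\mu_n(A)\big)_+\le2\int|f-f_n|.\qquad\square$$

**Corollary 1** *The least dimension in which some tree partitioning scheme of block size $k$ gives a strongly $L_1$-consistent histogram for every density lies between $\sqrt k/4000$ and $\lceil C_0\sqrt k\rceil$.* □

**Remark:** The constant $C_0$ given by the proof is very large, and no efficient algorithm is claimed. Our results do not decide whether one observation per cell already suffices in the plane.
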